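# HOW MANY PROJECTIONS DOES A CONTINUOUS VARIATIONAL INEQUALITY REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Solodov–Svaiter method trades projections onto the feasible set for function evaluations at feasible points. It assumes only that the function is continuous and that every solution is a Minty point. We ask how far this trade can go. We consider deterministic methods that access the set through projections and may evaluate the function any finite number of times at no cost, but only at feasible points. For normalized problems in fixed dimension $n\ge4$, we prove that the worst-case number of projections needed to reach gap $\varepsilon$ is $\varepsilon^{-(n-3)/2}$, up to logarithmic factors. Without the Minty assumption the order is $\varepsilon^{-(n-1)/2}$, so that assumption is worth exactly two dimensions. The lower bound is exponential in $n$ at a fixed accuracy. By contrast, $O(n\log(1/(a\varepsilon)))$ projections suffice if the function is pseudomonotone and a feasible ball of radius $a$ is known.

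**Key words.** variational inequalities, projection methods, Minty condition, oracle complexity

**AMS subject classifications.** 90C33, 90C60, 65K15, 52A27

## 1. Introduction.

Let $C\subset\mathbb R^n$ be compact and convex, and let $F:C\to\mathbb R^n$ be continuous. The problem VI$(F,C)$ asks for a point

$$x^*\in C\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

Solodov and Svaiter [14] assume that every solution $x^*$ is also a *Minty point*, that is,

$$\langle F(x),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.2}$$

This holds in particular if $F$ is *pseudomonotone*, meaning that $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in C$.

In [14], as in the earlier work [12], projections are regarded as expensive and values of $F$ as cheap. The linesearch runs along a segment that is feasible by convexity, so an iteration costs two projections however irregular $F$ is. This controls the projections per iteration but not their total. Convexity, however, certifies much more than a segment: the whole convex hull of the computed projections can be searched without projecting again. If all such searching is free, how many projections are needed under the assumptions of [14]?

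To make the question precise, let $B$ be the closed unit ball. We consider *normalized* problems, for which

$$aB\subset C\subset B,\qquad F(C)\subset B,$$

where $a\in(0,1/4]$ is known. Throughout, $0<\varepsilon\le1/256$. An *$\varepsilon$-solution* is a point $x\in C$ with

$$\operatorname{gap}(x):=\max_{y\in C}\langle F(x),x-y\rangle\le\varepsilon .$$

A *method* is a deterministic procedure with two ways of accessing the problem. It may evaluate $F$. It may also request the projection $P_{C\cap D}[x]$ for a point $x$ and a closed convex set $D$ of its choice, and is told if $C\cap D$ is empty. A method *solves* a class of problems if, on each of them, it evaluates $F$ only in $C$ and returns an $\varepsilon$-solution after finitely many operations. Only projections are counted.

The algorithms of [14] fit this description. Indeed, the residual $r(x):=x-P_C[x-F(x)]$ satisfies $\operatorname{gap}(x)\le3\|r(x)\|$ and so provides a stopping test.

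For $n\ge4$ we prove the following worst-case bounds.

| Assumption besides continuity | Projections necessary | Projections sufficient |
|---|---|---|
| none | $(32\varepsilon)^{-(n-1)/2}$ | $O(\varepsilon^{-(n-1)/2})$ |
| condition (1.2) | $(256\varepsilon)^{-(n-3)/2}$ | $O(\varepsilon^{-(n-3)/2}\log^{9n}(1/\varepsilon))$ |
| pseudomonotonicity | not studied here | $O(n\log(1/(a\varepsilon)))$ |

Implied constants depend only on $n$, and the one in the last row is absolute. The middle row is the main result. It shows that (1.2) and pseudomonotonicity, which give the same convergence theorem in [14], differ greatly in cost. For $a=1/4$ and $\varepsilon=2^{-10}$, the former requires more than $2^{n-3}$ projections and the latter only $O(n)$. Polynomial dependence on $1/\varepsilon$ is unavoidable under (1.2) when $n=4$, whereas for $n=3$ we obtain $O(\varepsilon^{-\theta})$ for every $\theta>0$.

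The exponent has a geometric explanation. Let $A$ be the convex hull of the projections computed so far. Solving VI$(F,A)$ is free, and under (1.2) it yields a hyperplane separating $A$ from $x^*$. We are finished when this hyperplane cuts only a thin cap off $C$. The possible normals fill a sphere of dimension $n-1$, which must be resolved at scale $\sqrt\varepsilon$. One dimension is saved because, once $x^*$ is localized, only the cone of $C$ at $x^*$ has to be approximated. A second is saved because the separating normals form a convex cone, which well-chosen projections force to be nearly flat. This second saving needs a positive lower bound on the distance from a computed point to $x^*$, and the linesearch of [14] supplies one.

We next compare this with earlier work. Under (1.2), Dang and Lan [5] prove a rate $O(k^{-\nu/2})$ for $\nu$-Hölder maps, and convergence without a rate for continuous maps. Anagnostides et al. [1] solve $L$-Lipschitz problems having a Minty point in time polynomial in $n$, $\log(1/\varepsilon)$, and $\log L$. These bounds depend on a modulus of continuity, while ours do not. Our lower bound shows that, for methods as defined above, the dependence on $L$ cannot simply be dropped, even from the count of projections. For nonsmooth convex minimization, Thekumparampil et al. [15] reach objective accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections, using subgradients outside $C$. Lower bounds for convex minimization over the hull of linear minimization answers appear in [16]. The exponential lower bounds of [11] for Brouwer fixed points count function values, which are free here.

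Several ingredients are borrowed. Solving over $A$ is simplicial decomposition [13]. Approximation of a convex body from a net on a surrounding sphere comes from [3, 6]. Our determinant-doubling exchange is that of [2], and cutting an ellipsoid only in its wide directions follows [4].

## 2. The algorithm and its complexity.

Let $n\ge3$, and write $h_K(u):=\max_{y\in K}\langle u,y\rangle$. Given a parameter $\theta>0$, put

$$\eta=\frac{\varepsilon}{25n^2},\qquad\sigma=\frac{\eta^n}{6n^2},\qquad\kappa=2^nn\,n!,\qquad m=\lceil\kappa\eta^{-\theta/n}\rceil,\qquad y(w):=P_C[w/\sigma].$$

For a nonsingular $n\times n$ matrix $M$, define a parallelotope and a grid in it by

$$\Pi(M)=M[-2,2]^n,\qquad\Gamma(M)=M\big([-2,2]^n\cap m^{-1}\mathbb Z^n\big).$$

To *cut* an ellipsoid $E$ with center $c$ in the direction $u$ means to replace it by the ellipsoid of least volume containing

$$\Big\{x\in E\ \Big|\ \langle u,x-c\rangle\ge-\frac{h_E(u)-\langle u,c\rangle}{2n}\Big\}.$$

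The algorithm keeps a list of matrices $M_1,M_2,\dots$. Each is created as $\eta I$, and its columns are then replaced by unit vectors, one at a time. A matrix is *full* when none of its original columns remains. All matrices in the list will be full except the last, which will not be. The letter $A$ denotes the convex hull of all projections computed so far.

**ALGORITHM 2.1.** *Start with $E=2B$, $\delta=1$, and the list consisting of $M_1=\eta I$. Repeat the following iteration.*

1. *Let $c$ be the center of $E$ and $\bar c=P_C[c]$. If $\|\bar c-c\|>\eta$, cut $E$ in the direction $\bar c-c$ and end the iteration.*
2. *Omit one original column from the last matrix, and let $V$ be the span of its other columns. Compute the set $Y$ of Lemma 2.2 for $V$ and $\bar c$.*
3. *Find $z\in A$ with $\max_{y\in A}\langle F(z),z-y\rangle\le\varepsilon\sigma\delta/2$. If $\|F(z)\|\le\varepsilon/2$, return $z$. Otherwise set $u=-F(z)/\|F(z)\|$.*
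4. *If $h_E(u)-\langle u,c\rangle\ge6n\eta$, cut $E$ in the direction $u$ and end the iteration.*
5. *If $u\in\Pi(M_i)$ for all $i$, return $z$. Otherwise take the least $i$ with $u\notin\Pi(M_i)$, and an index $j$ with $|(M_i^{-1}u)_j|>2$. Replace column $j$ of $M_i$ by $u$, and delete all later matrices.*
6. *If $M_i$ is full, append $\eta I$ to the list and do the following for each $w\in\Gamma(M_i)$. Compute $y=y(w)$ and $r(y)$. If $r(y)=0$, return $y$. Otherwise take the first of the points $z'=y-2^{-k}r(y)$, $k=0,1,\dots$, with $\langle F(z'),y-z'\rangle>0$, and set $\delta:=\min\{\delta,\langle F(z'),y-z'\rangle\}$.*

We shall use four standard facts.

**LEMMA 2.1.** *Let $K$ be nonempty, compact, and convex.*

1. *$P_K$ is nonexpansive, and $\langle x-P_K[x],y-P_K[x]\rangle\le0$ for $y\in K$.*
2. *([10]) If $F$ is continuous on $K$, then VI$(F,K)$ has a solution.*
3. *([8]) If $K$ has interior points, a halfspace whose interior misses the centroid of $K$ contains at most $2/3$ of its volume.*
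4. *([7, section 3.3]) A cut multiplies the volume of an ellipsoid by a factor less than one that depends only on $n$.*

By part 2 and continuity, step 3 can be carried out by scanning a dense sequence in $A$, with finitely many evaluations and no projections. Part 1 gives $\langle F(y),r(y)\rangle\ge\|r(y)\|^2$, so the linesearch in step 6 is finite, as in [14]. Part 1 also gives

$$\langle w,x-y(w)\rangle\le\sigma\|x-y(w)\|\quad\text{for all }x\in C.\tag{2.1}$$

The first preliminary result approximates the cone of $C$ at a point, for normals close to a hyperplane.

**LEMMA 2.2.** *Let $\bar c\in C$, and let $V$ be a hyperplane through the origin. With $O(\eta^{-(n-3)/2}\log(1/\eta))$ projections onto $C$, whose results form a set $Y$, one can ensure that every unit vector $u$ with $\operatorname{dist}(u,V)\le2\eta$ satisfies*

$$h_Y(u)\le\langle u,\bar c\rangle+7n\eta\quad\Longrightarrow\quad h_C(u)\le\langle u,\bar c\rangle+24n^2\eta .$$

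*Proof.* Fix orthonormal coordinates in $V$, and let $\Phi$ be a facet of the cube $[-1,1]^{n-1}\subset V$. In the affine hull of $\Phi$, take the sphere $\Sigma$ of radius $\sqrt n+2$ about the center of $\Phi$. This sphere has dimension $n-3$, so it has a $\sqrt\eta$-net $W$ of size $O(\eta^{-(n-3)/2})$.

For each $\Phi$ and each $w\in W$, start from the region $\Phi$ and repeat the following step. At the centroid $v_j$ of the current region, compute $y_j=y(v_j)$ and add it to $Y$. Then:

- (a) if $\langle v_j,y_j-\bar c\rangle>22n^2\eta$, keep the points $v$ with $\langle v,y_j-\bar c\rangle\le22n^2\eta$;
- (b) otherwise, keep the points $v$ with $\langle v-v_j,w-v_j\rangle\ge0$.

Stop when the $(n-2)$-dimensional volume is below $\eta^{n-2}\operatorname{vol}\Phi$. By Lemma 2.1 this takes $O(\log(1/\eta))$ steps, which gives the stated count.

Put $g=h_C-\langle\cdot,\bar c\rangle$ and $g_Y=h_Y-\langle\cdot,\bar c\rangle$. Both functions are convex, positively homogeneous, and $2$-Lipschitz, and $g\ge0$. By (2.1), every centroid falling under (b) belongs to the closed convex set

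$$G=\{v\in\Phi\mid g(v)\le(22n^2+2)\eta\}.$$

Let $u$ satisfy the hypotheses, and let $u'=P_V[u]$. Then $1/(2\sqrt n)\le\|u'\|_\infty\le1$. The point $v=u'/\|u'\|_\infty$ lies in some facet $\Phi$, and

$$g_Y(v)\le2\sqrt n\,(7n+4)\eta\le18n^{3/2}\eta .$$

The set $(1-\eta)v+\eta\Phi$ lies within $2\sqrt n\,\eta$ of $v$. Hence $g_Y\le22n^2\eta$ on it, and (a) removes none of its points. By comparison of volumes, each run for $\Phi$ removes one of its points $v'$ through (b), and then $\|w-v_j\|\le\|w-v'\|$. Therefore $G\ne\emptyset$ and

$$\operatorname{dist}(w,G)\le\|w-v\|+2\sqrt n\,\eta\quad\text{for all }w\in W.\tag{2.2}$$

Suppose that $v\notin G$, and let $e$ be the unit vector along $v-P_G[v]$. The ray $v+te$ meets $\Sigma$ at some $t\ge2$. Choose $w\in W$ within $\sqrt\eta$ of that point, and put $b=\langle w-v,e\rangle\ge1$. Then

$$\|w-v\|\le\sqrt{b^2+\eta}\le b+\eta,\qquad\operatorname{dist}(w,G)\ge\langle w-P_G[v],e\rangle=b+\operatorname{dist}(v,G).$$

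With (2.2), this gives $\operatorname{dist}(v,G)\le(2\sqrt n+1)\eta$, a bound that also holds when $v\in G$. Consequently,

$$g(u)\le g(v)+4\eta\le(22n^2+4\sqrt n+8)\eta\le24n^2\eta.\qquad\square$$

The second preliminary result explains why step 6 flattens the set of future normals.

**LEMMA 2.3.** *Let $U$ be a matrix whose columns $u_1,\dots,u_n$ are unit vectors in $\Pi(M)$. Suppose that for each $w\in\Gamma(M)$ there is a unit vector $e_w$ with*

$$\langle w,e_w\rangle\le\sigma,\qquad\langle u_i,e_w\rangle\ge-\sigma\quad(i=1,\dots,n).$$

*If $|\det U|\ge\eta^n$, then $|\det U|\le\eta^{\theta/n}|\det M|$.*

*Proof.* Assume the contrary. The matrix $X=M^{-1}U$ has entries in $[-2,2]$, and $|\det X|>\kappa/m$. By Cramer's rule, the entries of $X^{-1}$ have absolute value at most $(n-1)!\,2^{n-1}m/\kappa=m/(2n^2)$.

Choose $\alpha\in[-2,2]^n\cap m^{-1}\mathbb Z^n$ within $1/m$, in each coordinate, of the average of the columns of $X$. Then $\lambda=X^{-1}\alpha$ satisfies $|\lambda_i-1/n|\le1/(2n)$, and $w=M\alpha=\sum_i\lambda_iu_i$ belongs to $\Gamma(M)$. Thus

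$$\sum_i\lambda_i\big(\langle u_i,e_w\rangle+\sigma\big)\le\tfrac52\sigma .$$

All terms are nonnegative, so $|\langle u_i,e_w\rangle|\le5n\sigma$ for every $i$. Write $U$ in an orthonormal basis beginning with $e_w$, and expand its determinant along the first row. By Hadamard's inequality, $|\det U|\le5n^2\sigma<\eta^n$, a contradiction. $\square$

We can now prove the main upper bound.

**THEOREM 2.1.** *Let VI$(F,C)$ be normalized, with $F$ continuous, and suppose that some $x^*\in C$ satisfies (1.2). Then Algorithm 2.1 returns an $\varepsilon$-solution. If $n\ge4$ and $\theta=(n-3)/2$, it uses*

$$O\big(\varepsilon^{-(n-3)/2}\log^{9n}(1/\varepsilon)\big)$$

*projections, all onto $C$. If $n=3$, it uses $O(\varepsilon^{-2\theta})$ projections for any fixed $\theta>0$, with a constant depending on $\theta$.*

*Proof.* In step 6, condition (1.2) gives

$$\|y-x^*\|\ge\langle F(z'),y-x^*\rangle\ge\langle F(z'),y-z'\rangle .$$

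Hence $\|y(w)-x^*\|\ge\delta>0$ for every grid point $w$ processed so far. In step 3, the choice of $z$ and (1.2) give

$$h_A(u)\le\langle u,z\rangle+\sigma\delta\le\langle u,x^*\rangle+\sigma\delta.\tag{2.3}$$

Note that $\sigma\delta\le\eta$.

We first show that $x^*+\eta B\subset E$ throughout. This holds initially. At a cut in step 1, the unit vector $e$ along $\bar c-c$ satisfies $\langle e,x^*-c\rangle\ge\|\bar c-c\|>\eta$, so the ball is retained. At a cut in step 4, we have $\bar c\in A$ and $\|\bar c-c\|\le\eta$. By (2.3), $\langle u,x-c\rangle\ge-3\eta$ on the ball, so it is again retained. Lemma 2.1 now shows that there are $O(\log(1/\eta))$ cuts.

Next we check the returned point. Only a return in step 5 needs an argument. There $u$ lies in the parallelotope of the last matrix, so $\operatorname{dist}(u,V)\le2\eta$. Since no cut was made in step 4,

$$h_Y(u)\le\langle u,x^*\rangle+\eta\le h_E(u)\le\langle u,\bar c\rangle+7n\eta .$$

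Lemma 2.2 and (2.3) yield

$$\operatorname{gap}(z)\le h_C(u)-\langle u,z\rangle\le24n^2\eta+\langle u,\bar c-z\rangle\le25n^2\eta=\varepsilon .$$

It remains to count the column exchanges. Each exchange more than doubles the absolute value of the determinant, and all columns have norm at most one. Every matrix therefore satisfies $\eta^n\le|\det M_i|\le1$ and undergoes at most $\ell=n\log_2(1/\eta)$ exchanges after its creation.

Suppose that $M_{i+1}$ is full. Its columns were produced after the current grid $\Gamma(M_i)$ had been processed, and they lie in $\Pi(M_i)$ by the choice of the least index in step 5. For $w\in\Gamma(M_i)$, put

$$e_w=\frac{x^*-y(w)}{\|x^*-y(w)\|}.$$

By (2.1), $\langle w,e_w\rangle\le\sigma$. When a column $u$ of $M_{i+1}$ was produced, we had $y(w)\in A$ and $\delta\le\|x^*-y(w)\|$, so (2.3) gives $\langle u,e_w\rangle\ge-\sigma$. By Lemma 2.3,

$$|\det M_{i+1}|\le\eta^{\theta/n}|\det M_i|.$$

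Thus every full $M_i$ satisfies $\eta^n\le\eta^{(i-1)\theta/n}$, and the list never has more than $J=\lfloor n^2/\theta\rfloor+2$ members.

Record how many exchanges each matrix in the list has undergone, and pad with zeros to obtain a vector of length $J$. Every exchange increases this vector lexicographically. Hence there are at most $(\ell+1)^J$ exchanges.

Every iteration but the last makes a cut or an exchange. Since $|\Gamma(M_i)|=(4m+1)^n$, an iteration costs

$$O\big(\eta^{-(n-3)/2}\log(1/\eta)+\eta^{-\theta}\big)$$

projections. For $n\ge4$ and $\theta=(n-3)/2$ we have $J+1\le8n+3\le9n$, which proves the first bound. For $n=3$, the powers of the logarithm are absorbed in a factor $\varepsilon^{-\theta}$. $\square$

For comparison we treat the two neighboring classes. Without (1.2), one can approximate all of $C$ as in [3].

**THEOREM 2.2.** *The class of all normalized continuous problems can be solved with $O(\varepsilon^{-(n-1)/2})$ projections.*

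*Proof.* Project a $\sqrt{2\varepsilon}$-net of the sphere of radius $2$ onto $C$, and let $A$ be the convex hull of the results. Given a unit vector $u$, let $y$ maximize $\langle u,\cdot\rangle$ on $C$. Choose $t\ge1$ so that $x=y+tu$ has norm $2$. Let $x'$ be a nearest net point and $y'=P_C[x']$. By Lemma 2.1,

$$t\langle u,y-y'\rangle\le\langle x-x',y-y'\rangle-\|y-y'\|^2\le\|x-x'\|^2/4\le\varepsilon/2 .$$

So $h_C\le h_A+\varepsilon/2$ on $B$. Any $z\in A$ with $\max_{y\in A}\langle F(z),z-y\rangle\le\varepsilon/2$ is therefore an $\varepsilon$-solution, and one can be found by scanning $A$. $\square$

Under pseudomonotonicity, searching a small ball produces directions with a known modulus of continuity. Ball subproblems are used for minimization in [9]. We combine them with the extragradient cut of [1]. Put

$$C'=(1-\varepsilon/4)C,\qquad\rho=a\varepsilon/4,\qquad\lambda=\rho\varepsilon^2/1024,\qquad\nu=\lambda\varepsilon^2/64 .$$

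Then $C'+\rho B\subset C$, and a projection onto $C'$ costs one projection onto $C$.

To *probe* at $y\in C'$, scan $y+\rho B$ for a point $z$ with $\max_{x\in y+\rho B}\langle F(z),z-x\rangle\le\varepsilon\nu/2$. If $\|F(z)\|\le\varepsilon/2$, return $z$. Otherwise $v=F(z)/\|F(z)\|$ satisfies

$$\langle v,z-y\rangle\le-\rho+\nu.\tag{2.4}$$

**ALGORITHM 2.2.** *Start with $K=B$, and repeat the following. Let $c$ be the centroid of $K$. Probe at $y'=P_{C'}[c]$ to obtain $(z',v')$, and then at $y=P_{C'}[c-\lambda v']$ to obtain $(z,v)$. Set*

$$d=v-v'+(c-y)/\lambda .$$

*If $\|d\|\le\varepsilon/4$, return $z$. Otherwise replace $K$ by $\{x\in K\mid\langle d,x-c\rangle\le0\}$.*

**THEOREM 2.3.** *For a normalized problem with $F$ continuous and pseudomonotone, Algorithm 2.2 returns an $\varepsilon$-solution after $O(n\log(1/(a\varepsilon)))$ projections, with an absolute constant.*

*Proof.* By Lemma 2.1,

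$$\langle v,y-x\rangle\le\langle d,y-x\rangle\quad\text{for all }x\in C'.\tag{2.5}$$

Every point of $C$ is within $\varepsilon/4$ of $C'$. So if $\|d\|\le\varepsilon/4$, then (2.4) and (2.5) give $\operatorname{gap}(z)\le\varepsilon$.

Pseudomonotonicity implies that $\langle v,z-z'\rangle\ge0$ or $\langle v',z'-z\rangle\ge0$. The estimate that follows is symmetric in the two probes, so assume the former. Since $\|y-y'\|\le\lambda$ and $\nu\le\lambda$, (2.4) shows that $\omega=z'-y'$ has inner product at most $-\rho+2\lambda$ with both $v$ and $v'$. As $\|\omega\|\le\rho$, both $\|\omega+\rho v\|^2$ and $\|\omega+\rho v'\|^2$ are at most $4\rho\lambda$. Hence

$$\|v-v'\|\le4\sqrt{\lambda/\rho}=\varepsilon/8 .$$

Fix a solution $z^*$ of VI$(F,C'+\rho B)$, and a point $y^*\in C'$ within $\rho$ of it. Pseudomonotonicity gives $\langle v,z-z^*\rangle\ge0$, so $\langle v,y-y^*\rangle\ge-\nu$ by (2.4). If $\|d\|>\varepsilon/4$, then (2.5) gives

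$$\langle d,c-y^*\rangle\ge\lambda\|d\|(\|d\|-\varepsilon/8)-\nu\ge\lambda\varepsilon\|d\|/16 .$$

Thus the ball of radius $\lambda\varepsilon/16$ about $y^*$ stays in $K$. Each iteration multiplies the volume of $K$ by at most $2/3$, and the bound follows. $\square$

## 3. Worst-case problems.

The hard maps are constant on most of the region known to be feasible. After each projection the constant is changed, and the values already revealed are preserved in small patches. The patches must respect (1.2) and must contain no $\varepsilon$-solution, since a free search would find it.

In this section $\frac14B\subset C\subset B$ and $n\ge3$. For $z,x^*\in C$, define

$$g_z(u)=h_C(u)-\langle u,z\rangle,\qquad\mathcal U(z,x^*)=\{u\in B\mid g_z(u)>\varepsilon,\ \langle u,x^*-z\rangle>0\}.$$

Note that $\operatorname{gap}(z)=g_z(-F(z))$.

**LEMMA 3.1.** *Let $z\in C$, and let $u_0,u_1\in B$ satisfy $g_z(u_i)>16\varepsilon$. Then they are joined by a path in $\{u\in B\mid g_z(u)>\varepsilon\}$. If both belong to $\mathcal U(z,x^*)$, the path can be taken in $\mathcal U(z,x^*)$.*

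*Proof.* Put $e=x^*-z$ for the second assertion and $e=0$ for the first. Let $y_i$ maximize $\langle u_i,\cdot\rangle$ on $C$. Since $n\ge3$, there is a unit vector $w_i$ orthogonal to $e$ and to $y_i-z$. Choose its sign so that $\langle w_i,z\rangle\le0$.

On the segment from $u_i$ to $(u_i+15w_i)/16$ we have

$$g_z\ge\langle\cdot,y_i-z\rangle\ge g_z(u_i)/16>\varepsilon .$$

The unit vectors $w\perp e$ with $\langle w,z\rangle\le0$ form a sphere or a closed hemisphere of dimension at least one. Join $w_0$ to $w_1$ by a path $w(t)$ in this set, on which $g_z\ge1/4$. Put $u(t)=(1-t)u_0+tu_1$. As $g_z$ is positively homogeneous and $2$-Lipschitz,

$$g_z\Big(\frac{u(t)+15w(t)}{16}\Big)\ge\frac{15}{64}-\frac18>\varepsilon .$$

These three pieces form the required path. If $\langle u_i,e\rangle>0$ for both $i$, the inner product with $e$ is positive along all of them. $\square$

Let $Z\subset C$ be compact. We call $f:Z\to B$ *deformable to $\bar u$ relative to $x^*$* if there is a continuous map $H:Z\times[0,1]\to B$ with

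$$H(z,0)=-f(z),\qquad H(z,1)=\bar u,\qquad H(z,t)\in\mathcal U(z,x^*).$$

By compactness, the same $H$ works for all points sufficiently close to $x^*$.

We call $x^*\in K$ a *strict Minty point* of $F$ on a compact convex set $K$ if $\langle F(x),x-x^*\rangle>0$ for all $x\in K\setminus\{x^*\}$. No other point can then solve VI$(F,K)$. So $x^*$ is the unique solution, and that problem satisfies (1.2).

**LEMMA 3.2.** *Let $A\subset C$ be compact and convex with $0\in A$, and let $x^*\in C$ and $\bar u\in B$ satisfy*

$$h_A(\bar u)<\langle\bar u,x^*\rangle\le h_C(\bar u)-16\varepsilon.\tag{3.1}$$

*Let $Z\subset A$ be finite (possibly empty) or compact and convex, and let $f:Z\to B$ be deformable to $\bar u$ relative to $x^*$. Then $f$ has a continuous extension $F:C\to B$, and there is a point $x'$ on the open segment from $0$ to $x^*$, such that the following hold for $A'=\operatorname{conv}(A\cup\{x'\})$.*

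1. *The point $x^*$ is a strict Minty point of $F$ on $C$.*
2. *The point $x'$ is a strict Minty point of $F$ on $A'$.*
3. *Relation (3.1) holds for $A'$, and $F|_{A'}$ is deformable to $\bar u$ relative to $x^*$.*

*Proof.* Let $H$ be the deformation of $f$. For small $\gamma>0$, the nearest-point map $\pi$ onto $Z$ is single-valued and continuous on $T=\{x\in C\mid\operatorname{dist}(x,Z)\le\gamma\}$. Define a continuous map on $C\times[0,1]$ by

$$\widetilde H(x,t)=\begin{cases}H\big(\pi(x),\min\{1,t+\operatorname{dist}(x,Z)/\gamma\}\big),&x\in T,\\ \bar u,&x\notin T.\end{cases}$$

The strict inequalities defining $\mathcal U$ hold along $H$ with a uniform margin. Hence, if $\gamma$ is small enough, $\widetilde H(x,t)\in\mathcal U(x,x^*)$ for all $x\in T$.

Write $u(x)=\widetilde H(x,0)$. Since $0\in A$, we have $\langle\bar u,x^*\rangle>0$. By compactness, $x'$ can be chosen on the segment so close to $x^*$ that

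$$h_A(\bar u)<\langle\bar u,x'\rangle<\langle\bar u,x^*\rangle,\qquad\langle u(x),x'-x\rangle>0\quad\text{for all }x\in T.$$

Then (3.1) holds for $A'$. Considering $x\in T$ and $x\notin T$ separately, we obtain $\widetilde H(x,t)\in\mathcal U(x,x^*)$ on $A'$, and $\langle u(x),x'-x\rangle>0$ on $A'\setminus\{x'\}$.

The set $O=\{x\in C\mid\langle u(x),x^*-x\rangle>0\}$ is open in $C$ and contains $A'$. Take a continuous $\psi:C\to[0,1]$ that equals $1$ on $A'$ and $0$ outside $O$. The map

$$F(x)=-\psi(x)u(x)+\tfrac12(1-\psi(x))(x-x^*)$$

has all the stated properties. $\square$

We also need an estimate for spherical caps. On the sphere $S^d$, $d\ge1$, a closed cap of angular radius $\varphi\le\pi/2$ has normalized measure at most

$$\tfrac12\sin^d\varphi.\tag{3.2}$$

To see this, substitute $\sin\alpha=\sin\varphi\sin\beta$ in $\int_0^\varphi\sin^{d-1}\alpha\,d\alpha$ and use $\cos\beta\le\cos\alpha$.

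**THEOREM 3.1.** *Let $n\ge4$. Every method that solves the class of normalized continuous problems satisfying (1.2) makes more than $(256\varepsilon)^{-(n-3)/2}$ projections on one of them.*

*Proof.* Write $x=(p,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and let

$$C=\{x\in B\mid\|p\|+s^2+t\le1/2\}.$$

This set contains $\frac14B$. Put $\tau=128\varepsilon\le1/2$. For $q\in S^{n-3}$ and $\xi^2<\tau/4$, define

$$x(\xi)=(0,\xi,\tfrac12-\xi^2)\in C,\qquad u(q,\xi)=\tfrac12\big((1+\tau)q,\,2\xi,\,1\big).$$

We first determine when this pair satisfies (3.1). With $u=u(q,\xi)$, we have $\|u\|<1$ and $\langle u,x(\xi)\rangle=\frac14+\frac12\xi^2$. Since $(q/2,0,0)\in C$,

$$h_{B/4}(u)<\langle u,x(\xi)\rangle\le\frac{1+\tau}4-\frac\tau8\le h_C(u)-16\varepsilon .$$

Moreover, if $y=(p,s,t)\in C$ and

$$(1+\tau)\langle q,p\rangle\le\|p\|,\qquad s\ne\xi,\tag{3.3}$$

then

$$2\langle u,y-x(\xi)\rangle\le\|p\|+t-\tfrac12+2\xi s-\xi^2\le-(s-\xi)^2<0 .$$

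Thus (3.1) holds whenever $A$ is the convex hull of $\frac14B$ and finitely many points satisfying (3.3).

A point with $p=0$ places no restriction on $q$. A point with $p\ne0$ excludes at most the closed cap about $p/\|p\|$ with $\cos\varphi=1/(1+\tau)$, for which $\sin^2\varphi\le256\varepsilon$. By (3.2), $N=\lfloor(256\varepsilon)^{-(n-3)/2}\rfloor$ such caps cannot cover $S^{n-3}$.

For $k=0,\dots,N$ we now construct a set $A_k$ and a pair $x_k^*=x(\xi_k)$, $u_k=u(q_k,\xi_k)$ satisfying (3.1), together with $F_k$, $x_k'$, and $A_k'$ given by Lemma 3.2. The construction will ensure that, on the problem $(F_k,C)$, the method makes at least $k$ projections, with first answers $y^1,\dots,y^k$, and that

$$A_k=\operatorname{conv}\big(\tfrac14B\cup\{y^1,\dots,y^k,x_0',\dots,x_{k-1}'\}\big).$$

A report of emptiness is recorded as $y^i=0$. For $k=0$, take $\xi_0=0$, any $q_0$, and $Z=\emptyset$.

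Suppose that stage $k$ has been constructed. Both $(F_k,C)$ and $(F_k|_{A_k'},A_k')$ are normalized problems satisfying (1.2). Replacing $C$ by a closed convex subset that contains the answer to a projection request does not change that answer, and an empty intersection stays empty. So the runs on these two problems coincide until a $(k+1)$st projection is requested.

In particular, all evaluations up to that moment take place in $A_k'$, and any point returned before it lies in $A_k'$. By part 3 of Lemma 3.2, no point of $A_k'$ is an $\varepsilon$-solution of $(F_k,C)$. The method must therefore request a $(k+1)$st projection, after evaluating $F_k$ on a finite set $Z\subset A_k'$. If $k=N$, this proves the theorem.

If $k<N$, let $y^{k+1}$ be the answer for $C$, and put $A_{k+1}=\operatorname{conv}(A_k'\cup\{y^{k+1}\})$. The points $x_i'$ have $p=0$, so at most $k+1\le N$ caps are excluded. Choose $q_{k+1}$ outside them. Choose $\xi_{k+1}$ different from the $s$-coordinates of all the points $y^i$ and $x_i'$. Take it so close to $\xi_k$ that $\xi_{k+1}^2<\tau/4$ and $F_k|_{A_k'}$ remains deformable to $u_k$ relative to $x_{k+1}^*$. Then (3.1) holds at stage $k+1$.

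For each $z\in Z$, both $u_k$ and $u_{k+1}$ lie in $\mathcal U(z,x_{k+1}^*)$, and $g_z>16\varepsilon$ at both. Appending the paths of Lemma 3.1 to the deformation shows that $F_k|_Z$ is deformable to $u_{k+1}$ relative to $x_{k+1}^*$. Lemma 3.2 extends it to a map $F_{k+1}$. Since $F_{k+1}=F_k$ on $Z$, the run on $(F_{k+1},C)$ has the same first $k+1$ answers. This completes the induction. $\square$

The proof used the fact that only finitely many values of $F$ are revealed between projections. Removing this limitation lowers the exponent by at most $1/2$.

**THEOREM 3.2.** *Let $n\ge5$. Suppose that the method of Theorem 3.1 is also shown, at every moment, the entire restriction of $F$ to the convex hull of $aB$ and the projections obtained so far. It still makes at least $\frac12(256\varepsilon)^{-(n-4)/2}$ projections on some problem of the class.*

*Proof.* Let $N$ be the largest integer strictly below the stated bound. For $k\le N$, let $Q_k$ be the complement in $S^{n-3}$ of the closed caps belonging to the first $k$ answers.

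A uniformly random great circle in $S^{n-3}$ meets a given cap of radius $\varphi$ with probability $\sin^{n-4}\varphi$. This is because deleting two coordinates of a uniform point of $S^{n-3}$ gives a uniform point of the unit ball of $\mathbb R^{n-4}$. Hence, with probability greater than $1/2$, the great circle through two independent uniform points lies in $Q_k$.

The squares of the measures of the components of $Q_k$ therefore sum to more than $1/2$. So one component $Q_k^\circ$ has measure greater than $1/2$. These components are open and path connected, and $Q_{k+1}^\circ\subset Q_k^\circ$.

Repeat the preceding construction with $q_k\in Q_k^\circ$ and $Z=A_k'$. Instead of using Lemma 3.1, join $u_k$ to $u_{k+1}$ by one path that serves for all $z\in Z$. First follow the segment from $u(q_k,\xi_k)$ to $u(q_k,\xi_{k+1})$. By compactness, it lies in every $\mathcal U(z,x_{k+1}^*)$ if $\xi_{k+1}$ is close enough to $\xi_k$. Then follow $u(q,\xi_{k+1})$ as $q$ moves from $q_k$ to $q_{k+1}$ within $Q_k^\circ$. By (3.3), relation (3.1) holds for $A_k'$ along this part.

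Lemma 3.2 now gives a map $F_{k+1}$ equal to $F_k$ on all of $A_k'$. This set contains everything the method has seen before the $(k+1)$st projection, so the induction proceeds as before. $\square$

Finally, Theorem 2.2 has the correct order.

**THEOREM 3.3.** *Let $n\ge3$. Every method that solves the class of all normalized continuous problems makes more than $(32\varepsilon)^{-(n-1)/2}$ projections on one of them.*

*Proof.* Take $C=B$ and $A_k=\operatorname{conv}(\frac14B\cup\{y^1,\dots,y^k\})$. If $k\le(32\varepsilon)^{-(n-1)/2}$, then (3.2) provides a unit vector $u_k$ with $h_{A_k}(u_k)<1-16\varepsilon$.

Delete the condition involving $x^*$ from the definition of $\mathcal U$. The first assertion of Lemma 3.1 and the map $\widetilde H$ of Lemma 3.2 give, inductively, continuous maps $F_k=-\widetilde H(\cdot,0)$. Each preserves the values revealed earlier and is deformable to $u_k$ on $A_k$, so $A_k$ contains no $\varepsilon$-solution. Comparison with the problem $(F_k|_{A_k},A_k)$ forces a $(k+1)$st projection, as in Theorem 3.1. $\square$

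## 4. Concluding remarks.

For deterministic methods that evaluate $F$ only at feasible points, and in each fixed dimension $n\ge4$, the assumptions of [14] lead to projection complexity $\varepsilon^{-(n-3)/2}$ on normalized problems, up to logarithmic factors. The upper bound needs only one Minty point, and the lower bound holds even for problems with a strict one. The exponent is therefore the same for every condition between these two.

The algorithms establish attainable projection counts and are not proposed for computation. Their searches are exhaustive, and we give no bound on the number of evaluations of $F$. The lower bounds do not cover randomized methods, or methods that can evaluate $F$ outside $C$. We also leave open whether the logarithmic factor in Theorem 2.1 is needed, and whether the exponent in Theorem 3.2 is attained in that stronger model.
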